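# Upper and Lower Bounds on the Number of Strings at Nearly Extremal Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Two independent, identically distributed strings of length $n$ over an alphabet of size $k$ have expected edit distance at most $(1-1/k)n$, because substitutions alone achieve this cost. This paper asks how many strings can come within $\epsilon n$ of that value. The answers are rates, in bits per symbol, for fixed $k\ge2$, with $n\to\infty$ first and $\epsilon\to0$ afterwards.

The main result is that the largest sets with all pairwise edit distances at least $(1-1/k-\epsilon)n$ have rate between $2^{-O(1/\epsilon)}$ and $2^{-\Omega(1/\sqrt\epsilon)}$. Codes of positive rate therefore exist up to the same relative distance as in the Hamming metric. However, their rate vanishes faster than every power of $\epsilon$, while in the Hamming metric it is $\Omega(\epsilon^2)$. The upper bound comes from a Fourier analysis of the dynamic programming matrix. The gap between the two bounds remains open.

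Two weaker requirements give polynomial rates. If only the average distance within the set is constrained, the rate is $\sqrt\epsilon$, up to a factor $O(\log^{3/2}(1/\epsilon))$. If the expected distance from a uniformly random string is constrained, the rate is $\Theta(\epsilon\log(1/\epsilon))$.

## 1 Introduction

The edit distance $d_E(x,y)$ is the least number of substitutions, insertions, and deletions that turn $x$ into $y$. For strings of equal length it is at most the Hamming distance $d_H(x,y)$. The difference measures what is saved by shifting parts of one string against the other.

For uniformly random strings the saving is substantial. Over an alphabet of size $k$, their expected Hamming distance per symbol is
$$\theta=1-1/k,$$
while their expected edit distance per symbol tends to a smaller constant $\alpha_k$. Bilardi and Schimd [BS22] study this constant through the *eccentricity* $\operatorname{ecc}(x)$, the expected distance of $x$ from a uniformly random string of the same length. They use $\theta$ as an upper bound to $\alpha_k$, and they observe that the eccentricity reaches its maximum, $\theta n$, at the constant strings.

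The bound $\theta n$ holds for two independent samples of any distribution. This suggests a question: *how large can a family of strings be, if its edit distances nearly reach this bound?* For such a family, insertions and deletions must be almost useless.

We consider three readings of the question. For $0<\epsilon<1/2$, a set $C$ of strings of length $n$ may be required to satisfy:

- **(ecc)** $\operatorname{ecc}(x)\ge(\theta-\epsilon)n$ for every $x\in C$;
- **(avg)** $|C|^{-2}\sum_{x,y\in C}d_E(x,y)\ge(\theta-\epsilon)n$;
- **(min)** $d_E(x,y)\ge(\theta-\epsilon)n$ for all distinct $x,y\in C$.

In each case we study the rate $\limsup_{n\to\infty}\frac1n\log_2\max|C|$, denoted by $R_k^{\rm ecc}(\epsilon)$, $R_k^{\rm avg}(\epsilon)$, and $R_k^{\min}(\epsilon)$, respectively. The last is the best rate of a code correcting about $(\theta-\epsilon)n/2$ arbitrary edit operations.

**Related work.** Bounds and estimates for $\alpha_k$ appear in [BS22]. Rosenfeld [Ros24] improved the upper bounds, obtaining for example $\alpha_2\le0.315514$. Constant strings are also known to have the smallest edit neighborhoods [CPR+20]. We have found no earlier study of $R_k^{\rm ecc}$ or $R_k^{\rm avg}$.

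In the Hamming metric, requirement (min) is classical [vL99]. The Plotkin bound excludes positive rate at relative distance above $\theta$, and the Gilbert–Varshamov bound gives rate $\Omega(\epsilon^2)$ at relative distance $\theta-\epsilon$. For $k=2$, the linear programming bound [MRRW77] limits the rate to $O(\epsilon^2\log(1/\epsilon))$. Since $d_E\le d_H$, upper bounds carry over to the edit distance. To our knowledge, they were the best available for $R_k^{\min}(\epsilon)$ at small $\epsilon$.

Codes for insertions and deletions alone are governed by the longest common subsequence (LCS). Bukh, Guruswami, and Håstad [BGH17] construct codes of positive rate whose pairwise LCS, divided by $n$, is at most any given constant above $2/(k+\sqrt k)$. For $k=2$, the inequality $d_E\ge n-\mathrm{LCS}$ then guarantees relative edit distance approaching $\sqrt2-1$. This inequality cannot lead all the way to $\theta$, because Guruswami, He, and Li [GHL21] prove that the threshold for deletions is strictly below $\theta$. A recent preprint [ZRT26] identifies the binary deletion threshold as $\sqrt2-1$.

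Several ingredients below are borrowed.

- The periodic words of Section 6 come from Bukh and Ma [BM14], and their use as an inner code from [BGH17] and [GHS20].
- Our count of corridors follows the coarse-graining method for greedy lattice animals [CGGK93].
- Selecting codewords with equal symbol counts in blocks, and sorting oscillations by scale, are ideas used in [GHL21].
- The trace inequality in Section 5.2 is the one behind the Welch bound [Wel74].

The main new step is Lemma 5.1, which relates the Fourier coefficients of two strings to their dynamic programming matrix.

**Paper contributions and organization.** Table 1 summarizes the results.

*Table 1. Rates at relative distance $\theta-\epsilon$, for fixed $k\ge 2$ and $\epsilon\to0$.*

| Requirement | Hamming distance | Edit distance, lower bound | Edit distance, upper bound |
|---|---|---|---|
| (ecc) | $\log k$ | $\Omega(\epsilon\log\frac1\epsilon)$ | $O(\epsilon\log\frac1\epsilon)$ |
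| (avg) | $\log k$ | $\Omega(\sqrt\epsilon)$ | $O(\sqrt\epsilon\log^{3/2}\frac1\epsilon)$ |
| (min) | $\Omega(\epsilon^2)$ | $2^{-O(1/\epsilon)}$ | $2^{-\Omega(1/\sqrt\epsilon)}$ |

Section 2 expresses the saving over the Hamming distance as a count of cells in the dynamic programming matrix. Sections 3 and 4 treat requirements (ecc) and (avg), by showing that both force strings to have few runs.

Section 5 proves the superpolynomial upper bound to $R_k^{\min}$. Section 6 proves the lower bound, which shows that codes of positive rate exist at every relative edit distance below $\theta$.

Section 7 applies both arguments to sources whose symbols are independent when they are $D$ or more positions apart. The largest expected edit distance per symbol among such sources falls short of $\theta$ by an amount between $\Omega(1/\log^2D)$ and $O(1/\log D)$. Section 8 lists open questions.

## 2 Preliminaries

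This section fixes the notation and develops the tools shared by the upper bounds.

### 2.1 Notation and definitions

The alphabet $\Sigma_k$ has fixed size $k\ge2$, and $0<\epsilon<1/2$ throughout. Logarithms are in base 2, except for $\ln$, and $H$ is the binary entropy function. We write $[P]$ for the indicator of a statement $P$. Constants in $O$, $\Omega$, and $\Theta$ may depend on $k$. A term $o(1)$ vanishes as $n\to\infty$ with the other parameters fixed, uniformly over strings and distributions.

**Alignments.** An alignment of $x,y\in\Sigma_k^n$ is a sequence of $s$ pairs of positions, increasing in both coordinates. A pair $(i,j)$ is a *match* if $x[i]=y[j]$, and a substitution otherwise. The $2(n-s)$ unaligned positions are deleted or inserted. The edit distance is the minimum number of substitutions, deletions, and insertions over all alignments.

**Distant distributions.** Map each symbol $a$ to $\varphi(a)=\mathbf e_a-\frac1k\mathbf 1\in\mathbb R^k$, where $\mathbf e_a$ is a standard basis vector. Then
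$$\langle\varphi(a),\varphi(b)\rangle=\theta-[a\ne b].\tag{1}$$
Let $X,Y$ be independent samples of one distribution on $\Sigma_k^n$, and put $\mu_i=\mathbb E\,\varphi(X[i])$. By (1),
$$\mathbb E\,d_E(X,Y)\le\mathbb E\,d_H(X,Y)=\theta n-\sum_{i=1}^n|\mu_i|^2.\tag{2}$$
We call the distribution *$\epsilon$-distant* if $\mathbb E\,d_E(X,Y)\ge(\theta-\epsilon)n$.

**Runs and boundaries.** A *run* is a maximal substring of equal symbols. A *boundary* of $x$ is an index $i$ with $x[i]\ne x[i+1]$. The number of boundaries is $\operatorname{bd}(x)$. The function $\psi(\beta)=\beta\log(ek/\beta)$, with $\psi(0)=0$, is increasing and concave on $[0,1]$.

**Lemma 2.1.** *If a random string $X\in\Sigma_k^n$ satisfies $\mathbb E\operatorname{bd}(X)\le\beta n$, with $\beta\le1$, then its entropy is at most $\log k+n\psi(\beta)$.*

*Proof.* Let $\beta_i$ be the probability that $i$ is a boundary, with $\beta_n=0$. The entropy of $X[i+1]$ given $X[i]$ is at most $H(\beta_i)+\beta_i\log k\le\psi(\beta_i)$. Apply the chain rule and the concavity of $\psi$. ∎

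### 2.2 Free mismatches in the dynamic programming matrix

For $x,y\in\Sigma_k^n$, let $M_{i,j}=d_E(x[1..i],y[1..j])$, and let $\xi_{i,j}=[x[i]\ne y[j]]$. The standard recurrence is
$$M_{i,j}=\min(M_{i-1,j-1}+\xi_{i,j},\;M_{i-1,j}+1,\;M_{i,j-1}+1).$$
Horizontally or vertically adjacent entries differ by at most 1. Each term of the minimum is therefore at least $M_{i-1,j-1}$ (see also [Ukk85]). It follows that
$$\rho_{i,j}:=\xi_{i,j}-(M_{i,j}-M_{i-1,j-1})\in\{0,1\}.\tag{3}$$
We call a cell with $\rho_{i,j}=1$ a *free mismatch*: its symbols differ, but the matrix does not grow along the diagonal.

**Lemma 2.2.** *(a) The main diagonal contains exactly $d_H(x,y)-d_E(x,y)$ free mismatches. Moreover, for $|d|<n$,*
$$\sum_{j-i=d}\rho_{i,j}\le\sum_{j-i=d}\xi_{i,j}-d_E(x,y)+2|d|.$$

*(b) If $u=x[i+1..i+L]$ and $v=y[j+1..j+L]$, then*
$$\sum_{t=1}^L\rho_{i+t,j+t}\ge d_H(u,v)-d_E(u,v).$$

*Proof.* Sum (3) along a diagonal. For $d\ge0$, the increments of $M$ add up to $M_{n-d,n}-M_{0,d}\ge M_{n,n}-2d$, with equality when $d=0$. The case $d<0$ is symmetric. For (b), use $M_{i+L,j+L}\le M_{i,j}+d_E(u,v)$. ∎

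**Windows.** Let $W=W(n)$ be an integer with $W\to\infty$ and $W/n\to0$. Cut the positions, from the left, into $\lfloor n/W\rfloor$ *windows* of length $W$ and a shorter remainder. We write $\operatorname{avg}_I$ for the mean over the windows $I$. For independent, identically distributed $X,Y$, let
$$\sigma_I=W^{-2}\,\mathbb E\sum_{i,j\in I}\rho_{i,j}.$$

**Lemma 2.3.** *Every $\epsilon$-distant distribution satisfies $\operatorname{avg}_I\sigma_I\le4\epsilon+o(1)$.*

*Proof.* Assume $2W\le n$. The weights $\lambda_d=\max(0,1-|d|/(2W))$ add up to $2W$. The number of intervals $J$ of $2W$ consecutive integers containing both $i$ and $j$ is $2W\lambda_{j-i}$. Hence
$$\sum_{i,j=1}^n\lambda_{j-i}\langle\mu_i,\mu_j\rangle=\frac1{2W}\sum_J\Big|\sum_{i\in J\cap[1,n]}\mu_i\Big|^2\ge0.$$
Since $\mathbb E\,\xi_{i,j}=\theta-\langle\mu_i,\mu_j\rangle$, we obtain $\sum_{i,j}\lambda_{j-i}\mathbb E\,\xi_{i,j}\le2W\theta n$. Summing Lemma 2.2(a) with weights $\lambda_d$ now gives
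$$\sum_{i,j}\lambda_{j-i}\,\mathbb E\,\rho_{i,j}\le2W(\epsilon n+4W).$$
If $i$ and $j$ lie in the same window, then $\lambda_{j-i}\ge1/2$. Thus $W^2\sum_I\sigma_I\le4W(\epsilon n+4W)$. Divide by $W^2\lfloor n/W\rfloor$. ∎

## 3 Strings of nearly maximum eccentricity

We begin with the simplest requirement. Against a uniformly random string, any three consecutive boundaries of $x$ give a fixed probability of a saving.

**Proposition 3.1.** *For every $x\in\Sigma_k^n$,*
$$\operatorname{ecc}(x)\le\theta n-k^{-3}\lfloor\operatorname{bd}(x)/4\rfloor.$$

*Proof.* Let $Y$ be uniform, and let $i_1<i_2<i_3$ be consecutive boundaries of $x$. Put $u=x[i_1..i_3+1]$ and $v=Y[i_1..i_3+1]$. Deleting the first symbol of $u$ and inserting the last symbol of $v$ gives
$$d_E(u,v)\le2+\sum_{i=i_1}^{i_3}[x[i+1]\ne Y[i]],\qquad\text{while}\qquad d_H(u,v)\ge\sum_{i=i_1}^{i_3}[x[i]\ne Y[i]].$$
The two sums agree term by term, except at the three boundaries. With probability $k^{-3}$, we have $Y[i]=x[i+1]$ at all three, and then $d_H(u,v)-d_E(u,v)\ge1$.

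Taking the first three out of every four boundaries yields $\lfloor\operatorname{bd}(x)/4\rfloor$ disjoint substrings. The claim follows from Lemma 2.2 and $\mathbb E\,d_H(x,Y)=\theta n$. ∎

**Theorem 3.2.** *If $4k^3\epsilon<1$, then $H(\epsilon)\le R_k^{\rm ecc}(\epsilon)\le\psi(4k^3\epsilon)$. In particular, $R_k^{\rm ecc}(\epsilon)=\Theta(\epsilon\log(1/\epsilon))$.*

*Proof.* By Proposition 3.1, a string satisfying (ecc) has at most $4k^3\epsilon n+3$ boundaries. Lemma 2.1, applied to the uniform distribution on these strings, gives the upper bound.

The distance from $a^n$ to a string $y\in\Sigma_k^n$ is the number of symbols of $y$ other than $a$, so $\operatorname{ecc}(a^n)=\theta n$. By the triangle inequality, every string within Hamming distance $\epsilon n$ of $a^n$ satisfies (ecc). There are at least $\binom n{\lfloor\epsilon n\rfloor}$ such strings. ∎

## 4 Sets of nearly maximum average distance

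Under requirement (avg), both strings come from an arbitrary distribution, so the argument of Section 3 no longer applies. We show instead that two boundaries of the same type always force free mismatches. We then give a construction that matches the resulting bound up to a polylogarithmic factor.

### 4.1 Upper bounds on the number of boundaries

Let $i$ be a boundary of $x$ other than the first or the last. It separates a run $a^p$ from a run $b^q$. Its *span* is the interval $[i-p,\,i+q+1]$, which covers both runs and one more position on each side. Its *size* is $\min(p,q)$. Its *type* consists of $a$, $b$, the size, and the truth value of $p\le q$. There are at most $2k^2$ types of each size.

**Lemma 4.1.** *If a boundary $i$ of $x$ and a boundary $j$ of $y$ have the same type, of size $s$, then the product of their spans contains at least $s$ free mismatches.*

*Proof.* Let the runs be $a^pb^q$ in $x$ and $a^{p'}b^{q'}$ in $y$. Either $p=p'=s$ or $q=q'=s$. Exchanging $x$ and $y$ if necessary, we may therefore assume $p\ge p'$ and $q\le q'$.

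For $1\le t\le s$, consider
$$u=x[i-p'+t\,..\,i+q+1]=a^{p'-t+1}\,b^{q}\,c,$$
$$v=y[j-p'\,..\,j+q-t+1]=c'\,a^{p'}\,b^{q-t+1},$$
where $c\ne b$ and $c'\ne a$. These substrings have equal length and lie within the two spans. They differ in the first position, in the last position, and in $t$ positions in between. Hence $d_H(u,v)=t+2$.

On the other hand, $u$ becomes $v$ if we delete $c$, replace the first $t-1$ copies of $b$ by $a$, and insert $c'$. Hence $d_E(u,v)\le t+1$. Lemma 2.2(b) gives a free mismatch on the corresponding diagonal segment. Different values of $t$ give different diagonals. ∎

**Proposition 4.2.** *Every $\epsilon$-distant distribution satisfies*
$$\frac1n\,\mathbb E\operatorname{bd}(X)\le12k\sqrt{\epsilon\ln(e/\epsilon)}+o(1).$$

*Proof.* Fix a window $I$. For a type $\kappa$ of size $s(\kappa)$, let $W\nu_\kappa$ be the expected number of boundaries of $X$ of type $\kappa$ whose span lies in $I$.

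A position belongs to at most 4 spans, so a cell belongs to at most 16 products of spans. Since $X$ and $Y$ are independent and identically distributed, Lemma 4.1 gives
$$\sum_\kappa s(\kappa)\,\nu_\kappa^2\le16\,\sigma_I.$$
By the Cauchy–Schwarz inequality,
$$\sum_{s(\kappa)\le1/\epsilon}\nu_\kappa\le\Big(16\sigma_I\sum_{s\le1/\epsilon}\frac{2k^2}s\Big)^{1/2}\le k\sqrt{32\,\sigma_I\ln(e/\epsilon)}.$$

At most $\epsilon n$ boundaries have size greater than $1/\epsilon$. At most $3n/W+W=o(n)$ boundaries fail to have a span inside a window. Averaging over the windows, with Lemma 2.3 and the concavity of the square root, we obtain
$$\frac1n\,\mathbb E\operatorname{bd}(X)\le k\sqrt{128\,\epsilon\ln(e/\epsilon)}+\epsilon+o(1).$$
This implies the stated bound. ∎

### 4.2 Bounds for $R_k^{\rm avg}$

**Theorem 4.3.** *We have $R_k^{\rm avg}(\epsilon)\ge\sqrt\epsilon/3$ and, as $\epsilon\to0$,*
$$R_k^{\rm avg}(\epsilon)=O\big(\sqrt\epsilon\,\log^{3/2}(1/\epsilon)\big).$$

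*Proof.* The uniform distribution on a set satisfying (avg) is $\epsilon$-distant. Proposition 4.2 and Lemma 2.1 give the upper bound.

For the lower bound, identify $\Sigma_k$ with the residues modulo $k$. Let $g=\lceil\sqrt{2/\epsilon}\,\rceil$, and divide $n=g\ell$ positions into $g$ slots of even length $\ell$. Form a string by choosing a *background* symbol $a$, one slot, and $\ell/2$ positions in that slot. Write $a+1$ in the chosen positions and $a$ everywhere else. This produces $kg\binom\ell{\ell/2}$ distinct strings, so the rate tends to $1/g\ge\sqrt\epsilon/3$.

Draw two of these strings independently and uniformly, with backgrounds $a$ and $b$. If $a\ne b$, every alignment has at most $\frac\ell2([b=a+1]+[a=b+1])$ matches. The distance is at least $n$ minus this number. Such pairs therefore contribute at least $\theta n-\ell/k$ to the expected distance.

Suppose that $a=b$ and that the two slots are neither equal nor adjacent. This event has probability at least $(1-3/g)/k$. An alignment that pairs two copies of $a+1$ must use more than $\ell$ insertions or deletions. Any other alignment spends a separate operation on each of the $\ell$ copies of $a+1$ in the two strings. So the distance is at least $\ell$.

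The expected distance is thus at least
$$\theta n-\frac\ell k+\Big(1-\frac3g\Big)\frac\ell k=\Big(\theta-\frac3{kg^2}\Big)n\ge(\theta-\epsilon)n.\qquad∎$$

## 5 Upper bounds for $R_k^{\min}$

In this section we prove that $R_k^{\min}(\epsilon)$ vanishes faster than every power of $\epsilon$. The argument has three steps.

1. Two strings with few free mismatches have weakly correlated Fourier coefficients at nearly equal frequencies.
2. Consequently, an $\epsilon$-distant distribution cannot keep a constant fraction of its power within much fewer than $1/\sqrt\epsilon$ octaves of the highest frequency.
3. A code of rate $R$ has a large subcode whose power lies mostly in the top $O(\log(1/R))$ octaves.

### 5.1 Fourier coefficients of the dynamic programming matrix

Fix a window $I$, identify it with the cyclic group $\mathbb Z_W$, and let $\omega=e^{2\pi\sqrt{-1}/W}$. For functions on $I$ and on $I\times I$, define
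$$\hat f(s)=\frac1W\sum_if(i)\,\omega^{-si},\qquad\hat F(s,t)=\frac1{W^2}\sum_{i,j}F(i,j)\,\omega^{-si+tj}.$$
Frequencies are integers in $(-W/2,W/2]$. Let $\|F\|^2$ be the mean of $|F|^2$. By Parseval's identity, $\|F\|^2=\sum|\hat F|^2$.

For a string $x$, let $f_x(i)=\varphi(x[i])$. Then $\|f_x\|^2=\theta$ on every window. Inner products in $\mathbb C^k$ are Hermitian.

**Lemma 5.1.** *Let $0<\tau<1/2$ and $0<\eta\le1$. Let $\Gamma$ be the set of frequency pairs $(s,t)$ with $\tau W\le s,t\le W/2$ and $|s-t|\le\eta t$. For all $x,y\in\Sigma_k^n$ and every window $I$,*
$$\sum_{(s,t)\in\Gamma}\big|\langle\hat f_x(s),\hat f_y(t)\rangle\big|^2\le8\eta^2+\frac3{W^2}\sum_{i,j\in I}\rho_{i,j}+\frac4{\tau^2W}.$$

*Proof.* On $I\times I$, define
$$z(i,j)=\langle f_x(i),f_y(j)\rangle,\qquad\delta(i,j)=M_{i,j}-M_{i-1,j-1},\qquad h(i,j)=M_{i,j}-M_{i,j-1}.$$
Equations (1) and (3) give $z=\theta-\delta-\rho$. Since $(0,0)\notin\Gamma$,
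$$\langle\hat f_x(s),\hat f_y(t)\rangle=\hat z(s,t)=-\hat\delta(s,t)-\hat\rho(s,t)\qquad\text{on }\Gamma.\tag{4}$$

Both $\delta$ and $h$ are increments of the same matrix, so
$$\delta(i,j)-\delta(i,j-1)=h(i,j)-h(i-1,j-1)$$
outside the first row and the first column of $I\times I$. With indices read cyclically, the identity holds everywhere once a correction $r(i,j)$ is added to its right side. The correction is supported on at most $2W$ cells and satisfies $|r|\le3$. Thus $\|r\|^2\le18/W$.

Taking Fourier transforms,
$$(1-\omega^t)\,\hat\delta(s,t)=(1-\omega^{t-s})\,\hat h(s,t)+\hat r(s,t).$$
On $\Gamma$ we have $|1-\omega^t|\ge4t/W\ge4\tau$ and $|1-\omega^{t-s}|\le2\pi\eta t/W$. Together with (4), this gives
$$|\hat z|\le\frac\pi2\,\eta\,|\hat h|+|\hat\rho|+\frac{|\hat r|}{4\tau}\qquad\text{on }\Gamma.$$
Squaring, summing, and applying Parseval's identity, we obtain
$$\sum_\Gamma|\hat z|^2\le\frac{3\pi^2}4\,\eta^2\|h\|^2+3\|\rho\|^2+\frac{3\|r\|^2}{16\tau^2}.$$
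The claim follows because $|h|\le1$ and $\rho^2=\rho$. ∎

### 5.2 Upper bounds on the power at high frequencies

For a random string $X$ and a window $I$, define the power above frequency $\tau$ as
$$P_I(\tau)=\mathbb E\sum_{|s|\ge\tau W}|\hat f_X(s)|^2.$$

**Proposition 5.2.** *For fixed $0<\tau<1/2$, every $\epsilon$-distant distribution satisfies*
$$\big(\operatorname{avg}_IP_I(\tau)\big)^2\le80\,k\sqrt\epsilon\,\log(1/\tau)+o(1).$$

*Proof.* Let $\eta=\sqrt\epsilon$. Partition the integers of $[\tau W,W/2]$ into classes $J_1,\dots,J_L$, where $s\in J_\ell$ when
$$\tau W(1+\eta)^{\ell-1}\le s<\tau W(1+\eta)^\ell.$$
Since $\log(1+\eta)\ge\eta$, the number of classes satisfies
$$L\le1+\frac{\log(1/(2\tau))}\eta\le\frac{\log(1/\tau)}\eta.$$
The squares $J_\ell\times J_\ell$ are disjoint subsets of the set $\Gamma$ of Lemma 5.1.

Fix a window, and consider the positive semidefinite $k\times k$ matrices
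$$S_\ell=\mathbb E\sum_{s\in J_\ell}\hat f_X(s)\hat f_X(s)^*.$$
Because $X$ and $Y$ are independent and identically distributed,
$$\mathbb E\sum_{s,t\in J_\ell}\big|\langle\hat f_X(s),\hat f_Y(t)\rangle\big|^2=\operatorname{tr}(S_\ell^2)\ge\frac{(\operatorname{tr}S_\ell)^2}k.$$
As $f_X$ is real, $|\hat f_X(-s)|=|\hat f_X(s)|$, and so $\sum_\ell\operatorname{tr}S_\ell\ge P_I(\tau)/2$. Summing over $\ell$, and using the Cauchy–Schwarz inequality and Lemma 5.1, we get
$$\frac{P_I(\tau)^2}{4kL}\le8\epsilon+3\sigma_I+\frac4{\tau^2W}.$$
By Lemma 2.3, the right side averages to at most $20\epsilon+o(1)$. The bound on $L$ and the convexity of the square complete the proof. ∎

### 5.3 From the spectrum to the rate

Cut the positions, from the left, into *blocks* of length $B$, ignoring a shorter remainder. We call a distribution *$B$-steady* if every block $Q$ satisfies
$$\mathbb E\,\Big|\frac1B\sum_{i\in Q}\big(f_X(i)-\mu_i\big)\Big|^2\le\frac1{100}.$$
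In words, the symbol frequencies in each block vary little from sample to sample.

**Proposition 5.3.** *Fix an integer $B\ge1$. If, for infinitely many $n$, some distribution on $\Sigma_k^n$ is both $B$-steady and $\epsilon$-distant, then*
$$\log(64B)\ge\frac1{500\,k\sqrt\epsilon}.$$

*Proof.* We may assume $\epsilon\le1/100$, since otherwise the claim is trivial. Take $W=B\lfloor\sqrt n\rfloor$, so that windows are unions of blocks, and let $\tau=1/(64B)$. For a random function $F$ of the position, define the seminorm
$$N(F)=\Big(\operatorname{avg}_I\,\mathbb E\sum_{|s|<\tau W}|\hat F(s)|^2\Big)^{1/2},$$
where the transform is taken in each window. Then $\operatorname{avg}_IP_I(\tau)=\theta-N(f_X)^2$.

Write $f_X=\mu+u+v$, where $u$ is the average of $f_X-\mu$ on each block. The remainder $v$ sums to zero on each block. We bound the three terms separately.

- By (2), $\sum_i|\mu_i|^2\le\epsilon n$. Hence $N(\mu)\le1/10+o(1)$.
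- By steadiness, $N(u)\le1/10$.
- Let $V$ be the sequence of partial sums of $v$ within a window. It vanishes at the end of every block. Hence $v(i)=V(i)-V(i-1)$ holds cyclically, and the Cauchy–Schwarz inequality gives $\|V\|\le B\|v\|$. For $|s|<\tau W$, we have $|\hat v(s)|\le2\pi\tau|\hat V(s)|$. Since $\mathbb E\|v\|^2\le\mathbb E\|f_X-\mu\|^2\le1$, it follows that $N(v)\le2\pi\tau B<1/10$.

Thus $N(f_X)\le0.3+o(1)$. As $\theta\ge1/2$, we get $\operatorname{avg}_IP_I(\tau)\ge0.4$ for large $n$. Letting $n\to\infty$ in Proposition 5.2 yields $0.16\le80k\sqrt\epsilon\log(64B)$. ∎

**Theorem 5.4.** *For every $k\ge2$ and $0<\epsilon<1/2$,*
$$R_k^{\min}(\epsilon)\le24k\cdot2^{-1/(1000\,k\sqrt\epsilon)}.$$

*Proof.* Let $R=R_k^{\min}(\epsilon)$, and assume $R>0$. Put $B=\lfloor(2k/R)^2\rfloor+1$. Since $R\le k$, we have $B\le(3k/R)^2$. Since $\log(B+1)\le2\sqrt B$, we also have
$$\frac{k\log(B+1)}B<R.\tag{5}$$

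Take a sequence of sets satisfying (min) whose rates tend to $R$. Classify their strings by the number of occurrences of each symbol in each block. There are at most $(B+1)^{kn/B}$ classes. By (5), the size of the largest class $C'$ tends to infinity.

The uniform distribution on $C'$ is $B$-steady, because its block sums of $f_X$ are not random. Its expected distance is at least $(1-1/|C'|)(\theta-\epsilon)n$. It is therefore $\epsilon'$-distant for any fixed $\epsilon'\in(\epsilon,1/2)$ and all large $n$ in the sequence.

Applying Proposition 5.3 and letting $\epsilon'$ decrease to $\epsilon$, we obtain
$$2\log\frac{24k}R\ge\log(64B)\ge\frac1{500\,k\sqrt\epsilon}.\qquad∎$$

## 6 Lower bounds for $R_k^{\min}$

Section 5 shows that distant codewords must oscillate at many scales. Here we build strings from blocks that each oscillate at one of $m$ scales. We bound the size of edit balls within this family, and then select codewords greedily.

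Fix an integer $g\ge3$, and put $m=2^{25}g$ and $B=k2^m$. With $\Sigma_k=\{1,\dots,k\}$, consider the periodic words [BM14]
$$w_a=\big(1^{2^a}2^{2^a}\cdots k^{2^a}\big)^{2^{m-a}},\qquad a=1,\dots,m,$$
where powers of symbols and words denote repetition. Each $w_a$ has length $B$.

For $G\ge1$, let $N=Gg$ and $n=NB$. Given $\mathbf a\in\{1,\dots,m\}^N$, let $w(\mathbf a)=w_{a_1}\cdots w_{a_N}\in\Sigma_k^n$.

### 6.1 Lower bounds on the distance from corridors

Words of very different scales have little in common.

**Lemma 6.1.** *If $u$ is a substring of $w_a$ and $v$ is a substring of $w_b$, then*
$$\mathrm{LCS}(u,v)\le\frac{\max(|u|,|v|)}k+B\,2^{-|a-b|}.$$

*Proof.* Assume $a\le b$. The string $v$ has at most $B/2^b$ runs. A common subsequence matches these runs into disjoint substrings of $u$. A substring of $w_a$ of length $\ell$ contains any given symbol at most $\ell/k+2^a$ times. Sum over the runs of $v$. ∎

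A *corridor* is a sequence $\mathcal J=(J_1,\dots,J_G)$ of finite integer intervals, with $0\in J_1$ and $J_r\cap J_{r+1}\ne\emptyset$ for $r<G$. Its *size* is $|\mathcal J|=\sum_r|J_r|$, which is at least $G$. Its *weight* for the pair $\mathbf a,\mathbf b$ is $Z(\mathcal J)=\sum_{q=1}^NZ_q$, where
$$Z_q=\min\Big(1,\sum_{p:\;p-q\in J_{\lceil q/g\rceil}}2^{-|a_p-b_q|}\Big)$$
and $p$ ranges over $1,\dots,N$. A corridor records roughly which blocks an alignment can pair.

**Lemma 6.2.** *If $Z(\mathcal J)\le|\mathcal J|/4$ for every corridor $\mathcal J$, then*
$$d_E(w(\mathbf a),w(\mathbf b))\ge(\theta-1/g)\,n.$$

*Proof.* Take an optimal alignment, with $s$ aligned pairs and $t=2(n-s)$ unaligned positions. View it as a lattice path from $(0,0)$ to $(n,n)$. An aligned pair $(i,j)$ is a diagonal step ending at $(i,j)$. Each of the other $t$ steps changes the offset $i-j$ by one.

Cut the path into $G$ pieces, at its first visits to the columns $j=rgB$ for $0<r<G$. Let $o_r^-$ and $o_r^+$ be the least and greatest offsets on piece $r$, and put
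$$J_r=\big[\lfloor o_r^-/B\rfloor,\;\lceil o_r^+/B\rceil\big].$$
The path starts at offset 0 and consecutive pieces share a point, so these intervals form a corridor $\mathcal J$. Since $\sum_r(o_r^+-o_r^-)\le t$,
$$|\mathcal J|\le3G+t/B.\tag{6}$$

Assign each aligned pair $(i,j)$ to the *tile* $(p,q)=(\lceil i/B\rceil,\lceil j/B\rceil)$. Every nonempty tile has $p-q\in J_{\lceil q/g\rceil}$. The pairs of one tile are consecutive in the alignment. From the first to the last, they span a substring $u$ of $w_{a_p}$ and a substring $v$ of $w_{b_q}$. Different tiles span disjoint substrings, so the quantities $\max(|u|,|v|)$ add up to at most $s+t$.

Apply Lemma 6.1 to every nonempty tile, and note that the tiles with a given $q$ contain at most $B$ matches altogether. It follows that the alignment has at most $(s+t)/k+BZ(\mathcal J)$ matches.

The cost is $s+t$ minus the number of matches, and $s+t=n+t/2$. Using $\theta\ge1/2$, the hypothesis, and (6), the cost is at least
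$$\theta\Big(n+\frac t2\Big)-BZ(\mathcal J)\ge\theta n+\frac t4-\frac{3GB+t}4\ge\theta n-\frac ng.\qquad∎$$

### 6.2 Upper bounds on ball size

**Proposition 6.3.** *For every $\mathbf a$, and for uniformly random $\mathbf b\in\{1,\dots,m\}^N$,*
$$\Pr\big[d_E(w(\mathbf a),w(\mathbf b))<(\theta-1/g)\,n\big]\le2^{1-G}.$$

*Proof.* We first count the corridors of size $K$. The lengths of the intervals can be chosen in at most $2^K$ ways. Given the lengths, $J_1$ has $|J_1|$ possible locations. Given $J_r$, the interval $J_{r+1}$ has $|J_r|+|J_{r+1}|-1\le|J_r||J_{r+1}|$ possible locations. The product of these numbers is at most $\prod_r|J_r|^2\le4^K$. Hence there are at most $8^K$ corridors of size $K$.

Fix one of them. Each $Z_q$ lies in $[0,1]$ and depends only on $b_q$, so these variables are independent. Since $\mathbb E\,2^{-|a_p-b_q|}\le3/m$, we have $\mathbb E\,Z(\mathcal J)\le3gK/m$.

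On $[0,1]$ we have $e^{16z}\le1+e^{16}z$. Markov's inequality and $3e^{16}<2^{25}$ then give
$$\Pr[Z(\mathcal J)>K/4]\le e^{-4K}\exp\big(3e^{16}gK/m\big)\le e^{-3K}.$$
The hypothesis of Lemma 6.2 therefore fails with probability at most
$$\sum_{K\ge G}(8e^{-3})^K\le\sum_{K\ge G}2^{-K}=2^{1-G}.\qquad∎$$

**Theorem 6.4.** *There is an absolute constant $A$ such that, for every $k\ge2$ and $0<\epsilon<1/2$,*
$$R_k^{\min}(\epsilon)\ge\frac1k\,2^{-A/\epsilon}.$$
*Consequently, the supremum of the relative edit distances achievable by $k$-ary codes of positive rate is $1-1/k$.*

*Proof.* Let $g=\lceil1/\epsilon\rceil$. Start with all the strings $w(\mathbf a)$. Repeatedly select a remaining string, and discard every string at distance less than $(\theta-1/g)n$ from it, itself included. By Proposition 6.3, each step discards at most a fraction $2^{1-G}$ of the original family. So at least $2^{G-1}$ strings are selected, and they satisfy (min).

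Letting $G\to\infty$ gives
$$R_k^{\min}(\epsilon)\ge\frac1{gB}=\frac1{kg\,2^m}.$$
Since $m=2^{25}g$ and $g\le2/\epsilon$, we may take $A=2^{27}$.

Finally, if a code $C$ has minimum distance at least $\beta n$, then (2) gives $(1-1/|C|)\beta\le\theta$. For $\beta>\theta$, this bounds $|C|$ independently of $n$. ∎

## 7 Expected edit distance for sources with finite memory

The last two sections also measure how far dependence between symbols can raise the expected edit distance. Say that a distribution has *range $D$* if $X[i]$ and $X[j]$ are independent whenever $|i-j|\ge D$. Neither stationarity nor uniform marginals are assumed. Let
$$\alpha_k^{(D)}=\limsup_{n\to\infty}\frac1n\sup\,\mathbb E\,d_E(X,Y),$$
where the supremum is over distributions of range $D$ on $\Sigma_k^n$, and $X,Y$ are independent samples. The uniform distribution and (2) show that $\alpha_k\le\alpha_k^{(D)}\le\theta$.

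**Theorem 7.1.** *For fixed $k\ge2$ and $D\to\infty$,*
$$\Omega\Big(\frac1{\log^2D}\Big)\le1-\frac1k-\alpha_k^{(D)}\le O\Big(\frac1{\log D}\Big).$$

*Proof.* Consider a distribution of range $D$ and a block $Q$ of length $B$. In the expansion of $\mathbb E\,|\sum_{i\in Q}(f_X(i)-\mu_i)|^2$, at most $2DB$ terms are nonzero, and each is at most 1. The distribution is therefore $200D$-steady. Applying Proposition 5.3 to every admissible $\epsilon>\theta-\alpha_k^{(D)}$ gives
$$\theta-\alpha_k^{(D)}\ge\big(500\,k\log(12800D)\big)^{-2}.$$
If there is no such $\epsilon<1/2$, this inequality is trivial.

For the other direction, let $g$ be the largest integer with $k\,2^{2^{25}g}\le D$. Then $g=\Omega(\log D)$, and $g\ge3$ for large $D$. For uniformly random $\mathbf a$, the string $w(\mathbf a)$ of Section 6 has range $D$. By Proposition 6.3, two independent samples have expected distance at least $(1-2^{1-G})(\theta-1/g)n$. Letting $G\to\infty$ gives $\alpha_k^{(D)}\ge\theta-1/g$. ∎

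## 8 Conclusions and further questions

Over a fixed alphabet, the edit and Hamming metrics admit codes of positive rate up to the same relative distance, $1-1/k$. Near that point, the best rate is polynomial in $\epsilon$ for the Hamming metric and superpolynomially small for the edit metric. Several questions remain.

We have not determined the order of $\log(1/R_k^{\min}(\epsilon))$, which lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}$. Lemma 5.1 uses only the mean squares of the horizontal increments and of the free mismatches. A finer use of the recurrence might strengthen it. In the other direction, the construction of Section 6 uses a single scale in each block, and superimposing scales might do better.

For $R_k^{\rm avg}$, a factor $\log^{3/2}(1/\epsilon)$ separates the two bounds. It would be interesting to know whether the rate is $\Theta(\sqrt\epsilon)$.

Our constants are large, and Theorem 5.4 improves on the bounds inherited from the Hamming metric only when $\epsilon$ is very small. The dependence on $k$ also deserves study. Bilardi and Schimd conjecture that $k(1-\alpha_k)$ converges to a constant, which points to $\epsilon$ of order $1/k$ as the natural regime for large alphabets.

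Finally, the codes of Theorem 6.4 are obtained greedily. We have not addressed explicit constructions or efficient decoding at these parameters.
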